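\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}_P}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jy}{\langle y\rangle}

\title{Training Wide ReLU Transport Maps to Near-Global Optimality\\ with a Tilted Kernel Stein Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior can be approximated by training a neural transport map to minimise a kernel Stein discrepancy (KSD).
The existing consistency theorem for this method assumes that a non-convex problem has been solved to near-global optimality.
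Here we prove that stochastic gradient descent achieves this, for a Mat\'ern KSD whose tilt and length-scale are adapted to the target.
The target may be multimodal; it must be distantly dissipative, and its log-density must have bounded derivatives of every order from two upwards.
For a randomly initialised network of depth $L$, with centred ReLU activations and inputs uniform on a sphere in $\R^p$, $p\ge4$, the squared KSD falls below $C(4/5)^L/p$ with high probability, where $C$ does not depend on the network.
No annealing, injected noise or condition on the trajectory is used.
The result concerns the lazy regime, with large width, small steps and slowly trained hidden layers, and it gives no bound on the width or the number of steps required.
\end{abstract}

\section{Introduction}

In measure transport, a target $P$ on $\R^d$ is approximated by the law $T_\#Q$ of $T(X)$, where $X$ is drawn from a simple reference $Q$.
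\citet{fisher}, following \citet{hu}, choose $T$ by minimising a kernel Stein discrepancy (KSD).
This objective does not involve the density of $T_\#Q$, so $T$ can be an ordinary neural network with any input dimension.
Their Theorem 2 shows that the method is consistent if the candidate maps are dense in $L^2(Q)$ \emph{and the optimisation error tends to zero}.

The second condition is the difficult one.
The objective is not convex, even when $T$ is linear in its parameters.
The supplement to \citet{fisher} reports networks that collapse to a point, networks that miss modes of the target, and poor results when the input dimension is small.
It is therefore not clear that the map returned by training has anything to do with the posterior.

In this paper the optimisation error is bounded instead of being assumed small.
Throughout, $P$ is distantly dissipative and its log-density has bounded derivatives of all orders from two upwards.
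The objective is a tilted Mat\'ern KSD, with sufficiently strong tilt and sufficiently small length-scale, plus a small rank-one term.
We establish the following:

\begin{itemize}
\item Consider an infinitely wide model on a sphere, whose tangent kernel has unit trace and polynomially decaying eigenvalues, and is also the covariance of the Gaussian initialisation.
Almost surely, gradient flow drives the squared KSD down to the order of the \emph{largest eigenvalue} of that kernel (Theorem \ref{thm:flow}).
The reciprocal of this eigenvalue thus plays the part of a number of particles.
\item For the output layer of a centred ReLU network of depth $L$ and input dimension $p\ge4$, the largest eigenvalue is at most $19(4/5)^L/p$ (Proposition \ref{prop:relu}).
\item Stochastic gradient descent (SGD) on a finite network, with any batch size $n\ge2$, reaches squared KSD of order $(4/5)^L/p$ with high probability (Theorem \ref{thm:sgd}).
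This needs a long enough run, a large enough width, a small enough step, and a learning rate for the hidden layers that is small relative to that of the output layer.
The \emph{trained} map is then consistent in Wasserstein distance as either $L$ or $p$ increases.
\end{itemize}

Earlier guarantees for training such maps are of three kinds.
Some establish convergence to a stationary point, as \citet{yu} do for KSD with a semi-implicit family.
Some establish global convergence under an inequality that is assumed along the trajectory \citep{mroueh,kang}.
Others concern special parametric targets \citep{alon} or finite-dimensional critics \citep{balaji,no}.
Wasserstein gradient flows of kernel discrepancies have also been studied \citep{korba,chizat26}, but there each point moves with its own gradient, which a network does not allow.
The dynamics of a neural generator were derived by \citet{franceschi}, who describe their convergence as an open problem.
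We know of no earlier published result showing that gradient training of an implicit neural sampler approximates each member of a nonparametric class of multimodal targets.

\paragraph{Outline:}
Section \ref{sec:methods} specifies the discrepancy, the network and the algorithm.
Section \ref{sec:theory} states the results, and Section \ref{sec:discuss} discusses their limitations.
Proofs are given in Appendix \ref{app}.

\section{Methods}\label{sec:methods}

The method is that of \citet{fisher}, with a particular kernel (Section \ref{sec:ksd}), a particular network (Section \ref{sec:net}), and plain SGD as the optimiser (Section \ref{sec:sgd}).

\paragraph{Notation:}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\infty$ for the supremum norm, $W_1$ for the first Wasserstein distance, and $\jy:=(1+\|y\|^2)^{1/2}$.
The set $\mathcal{P}_*$ consists of the probability measures on $\R^d$ whose moments are all finite.
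The target has density proportional to $e^{-V}$.
Its Stein operator and Langevin generator are
\[
\A g:=\nabla\cdot g-\nabla V\cdot g,\qquad \cL f:=\A\nabla f=\Delta f-\nabla V\cdot\nabla f .
\]

\subsection{A Tilted Kernel Stein Discrepancy}\label{sec:ksd}

\begin{assumption}[Assumptions on $P$]\label{ass:P}
The function $V:\R^d\to[0,\infty)$ is smooth, and each of its derivatives of order at least two is bounded.
Moreover $P$ is distantly dissipative: for some $c,R>0$, we have $(\nabla V(y)-\nabla V(y'))\cdot(y-y')\ge c\|y-y'\|^2$ whenever $\|y-y'\|\ge R$.
\end{assumption}

Examples include all finite Gaussian mixtures with a common covariance, and logistic regression with a Gaussian prior.
Non-negativity is arranged by adding a constant to $V$, and the normalising constant of $P$ is never needed.

Fix an integer $\nu>d/2+4$.
For a length-scale $\ell>0$, let
\[
\kappa(z):=(2\pi)^{-d}\int e^{\mathrm{i}z\cdot\zeta}(1+\ell^2\|\zeta\|^2)^{-\nu}\dd\zeta
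\]
be the Mat\'ern kernel.
For $\gamma,q>0$ and $\delta\in[0,1]$, set
\[
\omega(y):=(1+V(y)/\gamma)^{\gamma/2},\qquad k(y,y'):=\omega(y)\kappa(y-y')\omega(y'),\qquad \xi(y):=\jy^{q-2}y .
\]
We use the KSD of the matrix-valued kernel $k(y,y')I_d+\delta\,\xi(y)\xi(y')^\top$, in the sense of \citet{barp}.
With $\psi:=-\A\xi$, its Stein kernel is
\begin{align*}
u(y,y'):={}&\nabla_y\cdot\nabla_{y'}k-\nabla V(y)\cdot\nabla_{y'}k-\nabla V(y')\cdot\nabla_yk\\
&+k\,\nabla V(y)\cdot\nabla V(y')+\delta\,\psi(y)\psi(y').
\end{align*}
For $\mu\in\mathcal{P}_*$, the discrepancy, its witness function and the $q$th moment are denoted
\[
\D_\delta(\mu)^2:=\iint u\dd\mu\dd\mu,\qquad f_\mu:=\int u(\cdot,y')\dd\mu(y'),\qquad M(\mu):=\int\jy^q\dd\mu .
\]
Thus $\D_\delta(\mu)^2=\D_0(\mu)^2+\delta(\int\psi\dd\mu)^2$.
Integration by parts gives $\D_\delta(P)=0$, so the rank-one term does not move the minimiser.

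Polynomial tilts and finite-rank terms were used to control moments by \citet{kanagawa}.
Our $\omega$ is a polynomially growing substitute for the weight $e^{V/2}$ of \citet{duncan}.

\subsection{Parametric Transport Maps}\label{sec:net}

Let $Q$ be uniform on $\X:=\{x\in\R^p:\|x\|^2=p\}$, and let $\bar x:=(x,1)/\sqrt{p+1}$.
The activation is the ReLU, shifted and scaled to have mean zero and variance one under a standard Gaussian:
\[
\sigma(z):=\frac{\max(z,0)-(2\pi)^{-1/2}}{(1/2-1/(2\pi))^{1/2}} .
\]
The network with $L$ hidden layers of width $m$ is
\begin{equation}\label{eq:net}
z^1(x):=\sigma(B_1\bar x),\qquad z^j(x):=\sigma\big(m^{-1/2}B_jz^{j-1}(x)\big),\qquad T^\theta(x):=m^{-1/2}Az^L(x),
\end{equation}
where $2\le j\le L$ and $A\in\R^{d\times m}$.
All entries of $\theta=(A,B_1,\dots,B_L)$ are initialised as independent standard Gaussians.

\subsection{Stochastic Optimisation}\label{sec:sgd}

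The objective is $F(T):=\frac12\D_\delta(T_\#Q)^2$.
Each step draws a fresh batch $x_1,\dots,x_n$ independently from $Q$, forms the U-statistic
\[
\hat F(\theta):=\frac1{2n(n-1)}\sum_{i\ne j}u(T^\theta(x_i),T^\theta(x_j)),
\]
and performs the update
\begin{equation}\label{eq:sgd}
A\leftarrow A-\eta\nabla_A\hat F,\qquad B_j\leftarrow B_j-\tau\eta\nabla_{B_j}\hat F .
\end{equation}
Gradients are computed by back-propagation, with $\sigma'(0):=0$.
Here $\eta>0$ is the step size and $\tau\ge0$ is the relative learning rate of the hidden layers, which we shall take to be small.
For $L=1$ this covers the usual fan-in parametrisation with one learning rate for all weights, which corresponds to $\tau=(p+1)/m$.

\section{Theoretical Assessment}\label{sec:theory}

Section \ref{sec:diss} gives the property of the discrepancy on which the analysis rests.
Section \ref{sec:flow} treats gradient flow at infinite width, and Section \ref{sec:valid} checks its assumptions for ReLU networks.
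The main theorem is in Section \ref{sec:main}.
Unless stated otherwise, $c$ and $C$ are positive constants that may change between occurrences and depend only on $V$ and $(\nu,\gamma,\ell,q)$.

\subsection{Dissipation of the Discrepancy}\label{sec:diss}

The quantity $\int\cL f_\mu\dd\mu$ is the rate of change of $\frac12\D_\delta^2$ when $\mu$ evolves under the Langevin diffusion.
The diffusion appears only in the analysis.

\begin{proposition}\label{prop:diss}
Let Assumption \ref{ass:P} hold.
There is $\gamma_0\ge d$, and for each $\gamma\ge\gamma_0$ there are $\ell_0>0$ and $q_0\ge2\gamma+2$, with the following property.
If $\ell\le\ell_0$ and $q\ge q_0$, then for all $\delta\in[0,1]$ and $\mu\in\mathcal{P}_*$,
\[
\int\cL f_\mu\dd\mu\le-c\,\D_0(\mu)^2-c\,\delta M(\mu)^2+C\delta .
\]
\end{proposition}

We call $(\gamma,\ell,q)$ \emph{admissible} if it satisfies these inequalities, with the thresholds constructed in the proof.
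An admissible discrepancy is at least as strong as the inverse multi-quadric KSD of \citet{gorham}, which is the one used by \citet{fisher}.

\begin{proposition}\label{prop:control}
Let Assumption \ref{ass:P} hold and let $(\gamma,\ell,q)$ be admissible.
For every $\mu\in\mathcal{P}_*$,
\[
W_1(\mu,P)\le C\max\{\D_0(\mu),\D_0(\mu)^{1/(\nu+1)}\}.
\]
The KSD of any fixed inverse multi-quadric kernel is at most a constant multiple of $\D_0$.
\end{proposition}

\subsection{Gradient Flow at Infinite Width}\label{sec:flow}

For a kernel $\Theta$ on $\X$, we also write $\Theta$ for its integral operator on $L^2(Q)$, applied to each coordinate.
The training dynamics with tangent kernel $\Theta$ are
\begin{equation}\label{eq:flow}
\dot T_t=-\Theta g[T_t],\qquad g[T](x):=\nabla f_{T_\#Q}(T(x)).
\end{equation}
We put $\mu_t:=(T_t)_\#Q$ and $f_t:=f_{\mu_t}$.

\begin{assumption}[Assumptions on $\Theta$]\label{ass:K}
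The kernel $\Theta$ is positive semi-definite, rotation invariant and H\"older continuous, and $\Theta(x,x)=1$.
For some $s\ge1$, its eigenvalue $\lambda_j$ on spherical harmonics of degree $j$ is bounded above and below by positive multiples of $(1+j)^{-2s}$, for all $j\ge0$.
\end{assumption}

Under Assumptions \ref{ass:P} and \ref{ass:K}, equation \eqref{eq:flow} has a unique global solution from every continuous $T_0$ (Lemma \ref{lem:wp}).
The parameters may diverge, and a small gradient in parameter space does not imply that $g[T_t]$ is small.
Nevertheless, on average over time, $\mu_t$ becomes stationary under smooth displacements of $\R^d$:

\begin{proposition}\label{prop:first}
Let Assumptions \ref{ass:P} and \ref{ass:K} hold, with $(\gamma,\ell,q)$ admissible and $\delta\in(0,1]$.
For every continuous $T_0$ and every smooth Lipschitz $b:\R^d\to\R^d$,
\[
\lim_{N\to\infty}\frac1N\int_0^N\Big|\int b\cdot\nabla f_t\dd\mu_t\Big|\dd t=0 .
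\]
\end{proposition}

The proof approximates the displacement $b\circ T_t$ by a change of parameters whose size is at most linear in the distance already travelled.
This is the growth rate allowed in the compactness condition of \citet{cerami}.

Stationarity does not exclude collapse, since a point mass can be stationary.
The necessary second order information comes from the random initialisation.
For $\mu=T_\#Q$, define
\begin{align*}
\Lambda(T)&:=\int(\Delta f_\mu-y\cdot\nabla f_\mu)\dd\mu+I(T),\\
I(T)&:=\iint\Theta(x,x')\,(\nabla_y\cdot\nabla_{y'}u)(T(x),T(x'))\dd Q(x)\dd Q(x').
\end{align*}

\begin{proposition}\label{prop:second}
In the setting of Proposition \ref{prop:first}, let $T_0$ be a continuous centred Gaussian field with covariance $\Theta I_d$.
Then, for every $N>0$,
\[
\E\exp\Big(-\int_0^N\Lambda(T_t)\dd t\Big)\le1 .
\]
\end{proposition}

This says that the flow cannot keep expanding Gaussian volume in parameter space.
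It is an exponential version of the joint-entropy argument that \citet{banerjee} used for particle systems.
Pairing an entropy with the dissipation of the objective under a diffusion is also the idea of the flow interchange method of \citet{matthes}.

The generator $\cL$ consists of a drift and a Laplacian.
Proposition \ref{prop:first} shows that the drift cannot decrease the objective in the long run.
Proposition \ref{prop:second} shows the same for the Laplacian, up to the term $I$.
By Proposition \ref{prop:diss}, their sum does decrease the objective unless it is already small.
This yields:

\begin{theorem}\label{thm:flow}
Let Assumptions \ref{ass:P} and \ref{ass:K} hold, with $(\gamma,\ell,q)$ admissible and $\delta\in(0,1]$.
Let $T_0$ be a continuous centred Gaussian field with covariance $\Theta I_d$, and let $\lambda_*:=\max_j\lambda_j$.
Then, almost surely, the solution of \eqref{eq:flow} satisfies
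\[
\lim_{t\to\infty}\D_\delta(\mu_t)^2\le C\Big(\delta+\frac{\lambda_*^2}{\delta}\Big).
\]
The constant $C$ is independent of $p$, $\Theta$ and $\delta$.
In particular, the limit is at most $2C\lambda_*$ if $\delta=\lambda_*$.
\end{theorem}

\subsection{Validating the Assumptions on $\Theta$}\label{sec:valid}

If $Z,Z'$ are standard Gaussians with correlation $\rho$, the arc-cosine formula of \citet{cho} gives
\[
\E[\sigma(Z)\sigma(Z')]=h(\rho):=\frac{\sqrt{1-\rho^2}+\rho(\pi-\arccos\rho)-1}{\pi-1}.
\]
Let $h_L$ be the $L$-fold composition of $h$.
At infinite width, the kernel $h_L(\bar x\cdot\bar x')$ is both the initial covariance of \eqref{eq:net} and the tangent kernel of its output layer.

\begin{proposition}\label{prop:relu}
For $p\ge4$ and $L\ge1$, the kernel $\Theta(x,x')=h_L(\bar x\cdot\bar x')$ satisfies Assumption \ref{ass:K} with $s=(p+2)/2$, and $\lambda_*\le19(4/5)^L/p$.
\end{proposition}

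The decay of the eigenvalues follows from \citet{bietti}.
It is known that centred activations decorrelate their inputs as depth grows \citep{daniely,agarwal}, and the bound on $\lambda_*$ is a version of this fact for the operator norm.

\subsection{Consistency of the Trained Map}\label{sec:main}

Our main result transfers Theorem \ref{thm:flow} to the algorithm of Section \ref{sec:sgd}.

\begin{theorem}\label{thm:sgd}
Let Assumption \ref{ass:P} hold and let $(\gamma,\ell,q)$ be admissible.
Fix $p\ge4$, $L\ge1$, $n\ge2$ and $\epsilon>0$, and set $\delta:=(4/5)^L/p$.
For every sufficiently large $t$ there is $\epsilon_0>0$ for which the following holds.
If $\max\{1/m,\eta,\tau\}\le\epsilon_0$, then with probability at least $1-\epsilon$ the network $T$ obtained after $\lfloor t/\eta\rfloor$ steps of \eqref{eq:sgd} satisfies
\[
\D_\delta(T_\#Q)^2\le C\,\frac{(4/5)^L}{p},\qquad W_1(T_\#Q,P)\le C\Big(\frac{(4/5)^L}{p}\Big)^{1/(2\nu+2)} .
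\]
The constant $C$ depends only on $V$ and $(\nu,\gamma,\ell,q)$.
\end{theorem}

To deduce consistency, take a sequence of architectures with $L+p\to\infty$.
Apply the theorem to the $i$th of them with $\epsilon=2^{-i}$, and call the trained network $T_i$.
The Borel--Cantelli lemma then gives $W_1((T_i)_\#Q,P)\to0$ almost surely.
In particular, the mass of every set with $P$-null boundary is recovered, so each mode is found and is given its correct weight.
One may keep $p=4$ for every $d$, or keep a single hidden layer and let $p$ grow.

\section{Discussion}\label{sec:discuss}

For the discrepancy and networks considered here, consistency of measure transport does not need an assumption on the optimisation error.
Depth and input dimension both reduce the bound on that error.
The freedom to choose them is available because KSD does not require an invertible map.

The result has three main limitations.
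First, the kernel differs from the inverse multi-quadric, and its thresholds depend on $P$ in a way that we have not made explicit.
Proposition \ref{prop:diss} cannot hold for all targets with one fixed smooth translation-invariant kernel.
To see this, take $d=1$, the kernel $\kappa(y-y')$ for any such $\kappa$, and a target with $V'(0)=-1$ and $V''(0)=0$.
The witness $f$ of the point mass at $0$ has $f'(0)=0$ and
\[
f''(0)=-V'''(0)\kappa(0)+\kappa''(0)-\kappa''''(0).
\]
Hence $\cL f(0)>0$ once $-V'''(0)$ is large.

Second, Theorem \ref{thm:sgd} bounds the error that is eventually reached, and not the cost of reaching it.
Neither $t$ nor $\epsilon_0$ is quantified, and $C$ may be very large when the dimension is high or the modes are well separated.
There is thus no conflict with the insensitivity of score-based objectives to mixture weights \citep{wenliang}.
We make no empirical claims.

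Third, the analysis is in the lazy regime \citep{chizat19}, and the hidden layers contribute only a small perturbation.
Proposition \ref{prop:second} uses the equality of the tangent kernel and the initial covariance, which fails when $\tau$ is of order one.
Centring of the activation is also used, since otherwise the constant function would have an eigenvalue of order one.
Whether these two restrictions can be removed is left open.

\begin{thebibliography}{99}\small
\bibitem[Adler and Taylor(2007)]{adler} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem[Agarwal et~al.(2021)]{agarwal} N.~Agarwal, P.~Awasthi and S.~Kale. A deep conditioning treatment of neural networks. \emph{ALT}, 2021.
\bibitem[Alon et~al.(2021)]{alon} I.~Alon, A.~Globerson and A.~Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452, 2021.
\bibitem[Balaji et~al.(2021)]{balaji} Y.~Balaji et al. Understanding overparameterization in generative adversarial networks. arXiv:2104.05605, 2021.
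\bibitem[Banerjee et~al.(2024)]{banerjee} S.~Banerjee, K.~Balasubramanian and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469, 2024.
\bibitem[Barp et~al.(2019)]{barp} A.~Barp, F.-X. Briol, A.~Duncan, M.~Girolami and L.~Mackey. Minimum Stein discrepancy estimators. \emph{NeurIPS}, 2019.
\bibitem[Bietti and Bach(2021)]{bietti} A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. \emph{ICLR}, 2021. arXiv:2009.14397.
\bibitem[Cerami(1978)]{cerami} G.~Cerami. Un criterio di esistenza per i punti critici su variet\`a illimitate. \emph{Istit. Lombardo Accad. Sci. Lett. Rend. A}, 112, 1978.
\bibitem[Chizat et~al.(2019)]{chizat19} L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Chizat et~al.(2026)]{chizat26} L.~Chizat, M.~Colombo, R.~Colombo and X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
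\bibitem[Cho and Saul(2009)]{cho} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem[Daniely et~al.(2016)]{daniely} A.~Daniely, R.~Frostig and Y.~Singer. Toward deeper understanding of neural networks. \emph{NeurIPS}, 2016.
\bibitem[Duncan et~al.(2023)]{duncan} A.~Duncan, N.~N\"usken and L.~Szpruch. On the geometry of Stein variational gradient descent. \emph{JMLR}, 24, 2023.
\bibitem[Eberle(2016)]{eberle} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem[Fisher et~al.(2020)]{fisher} M.~A. Fisher, T.~Nolan, M.~M. Graham, D.~Prangle and C.~J. Oates. Measure transport with kernel Stein discrepancy. arXiv:2010.11779, 2020.
\bibitem[Franceschi et~al.(2022)]{franceschi} J.-Y. Franceschi et al. A neural tangent kernel perspective of GANs. \emph{ICML}, 2022.
\bibitem[Gorham and Mackey(2017)]{gorham} J.~Gorham and L.~Mackey. Measuring sample quality with kernels. \emph{ICML}, 2017.
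\bibitem[Hu et~al.(2018)]{hu} T.~Hu et al. Stein neural sampler. arXiv:1810.03545, 2018.
\bibitem[Johnsen(2000)]{johnsen} J.~Johnsen. On the spectral properties of Witten-Laplacians, their range projections and Brascamp--Lieb's inequality. \emph{Integral Equations Operator Theory}, 36, 2000.
\bibitem[Kanagawa et~al.(2022)]{kanagawa} H.~Kanagawa, A.~Barp, A.~Gretton and L.~Mackey. Controlling moments with kernel Stein discrepancies. arXiv:2211.05408, 2022.
\bibitem[Kang et~al.(2026)]{kang} S.~S. Kang, L.~Sharrock, X.~Cheng, F.-X. Briol and Z.~Chen. A gradient flow perspective on minimum MMD estimation. arXiv:2607.03871, 2026.
\bibitem[Korba et~al.(2021)]{korba} A.~Korba, P.-C. Aubin-Frankowski, S.~Majewski and P.~Ablin. Kernel Stein discrepancy descent. \emph{ICML}, 2021.
\bibitem[Matthes et~al.(2009)]{matthes} D.~Matthes, R.~J. McCann and G.~Savar\'e. A family of nonlinear fourth order equations of gradient flow type. \emph{Comm. Partial Differential Equations}, 34, 2009.
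\bibitem[Mroueh and Nguyen(2020)]{mroueh} Y.~Mroueh and T.~Nguyen. On the convergence of gradient descent in GANs: MMD GAN as a gradient flow. arXiv:2011.02402, 2020.
\bibitem[No et~al.(2021)]{no} A.~No, T.~Yoon, S.~Kwon and E.~K. Ryu. WGAN with an infinitely wide generator has no spurious stationary points. arXiv:2102.07541, 2021.
\bibitem[Wenliang and Kanagawa(2020)]{wenliang} L.~K. Wenliang and H.~Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087, 2020.
\bibitem[Yu et~al.(2026)]{yu} L.~Yu, Z.~Cheng, S.~Zhang and C.~Zhang. A kernel approach for semi-implicit variational inference. arXiv:2601.12023, 2026.
\end{thebibliography}

\appendix
\section*{Supplement}

The results are proved in the order in which they were stated.

\section{Proof of Theoretical Results}\label{app}

\subsection{Proof of Proposition \ref{prop:diss}}

By Assumption \ref{ass:P}, outside a ball each of $V$, $y\cdot\nabla V$ and $\|\nabla V\|^2$ lies between two positive multiples of $\|y\|^2$.
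It follows that $|\partial^\alpha(\omega^{\pm1})|\le C_\alpha\jy^{\pm\gamma}$ for every multi-index $\alpha$.

The Hilbert space with reproducing kernel $\kappa I_d$ is $H^\nu=H^\nu(\R^d;\R^d)$, with inner product
\[
\langle v,w\rangle_\ell=\sum_{|\alpha|\le\nu}c_\alpha\ell^{2|\alpha|}\langle\partial^\alpha v,\partial^\alpha w\rangle_{L^2},
\]
where the $c_\alpha\ge1$ are multinomial coefficients.
Define $\Phi_0(y)\in H^\nu$ by $\langle\Phi_0(y),v\rangle_\ell=\A(\omega v)(y)$.
Since $\nu>d/2+4$, Sobolev embedding gives $|\partial^\alpha\A(\omega v)(y)|\le C\jy^{\gamma+1}\|v\|_\ell$ for $|\alpha|\le3$.
By Taylor's theorem, $\Phi_0$ is therefore a $C^2$ map into $H^\nu$, and
\begin{equation}\label{eq:feat}
\|\partial^\alpha\Phi_0(y)\|_\ell\le C\jy^{\gamma+1},\qquad|\alpha|\le2 .
\end{equation}
We have $u(y,y')=\langle\Phi_0(y),\Phi_0(y')\rangle_\ell+\delta\psi(y)\psi(y')$, so $u$ is $C^2$.
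With $v_\mu:=\int\Phi_0\dd\mu$,
\begin{equation}\label{eq:witness}
\D_0(\mu)=\|v_\mu\|_\ell,\qquad f_\mu=\A(\omega v_\mu)+\delta\Big(\int\psi\dd\mu\Big)\psi .
\end{equation}

We need one lemma for each term of $f_\mu$.
For $\gamma\in[1,\infty]$, let $\vartheta_\gamma:=(1+V/\gamma)^{-1}$ and
\[
U_\gamma:=\Big(\frac{\vartheta_\gamma(2-\vartheta_\gamma)}4\|\nabla V\|^2-\frac{\Delta V}2\Big)I_d+\nabla^2V,\qquad
\mathcal{E}_\gamma(v):=\int\big(\|\nabla v\|^2+v\cdot U_\gamma v\big)\dd y .
\]
For finite $\gamma$, the function $\vartheta_\gamma$ and its derivatives are $O(\jy^{-2})$, so $U_\gamma$ and its derivatives are bounded.
The form $\mathcal{E}_\infty$ belongs to the Witten Laplacian on one-forms, whose positivity is classical \citep[see][]{johnsen}.

\begin{lemma}\label{lem:coer}
For each sufficiently large finite $\gamma$ there is $c_0>0$ such that $\mathcal{E}_\gamma(v)\ge c_0\|v\|_{H^1}^2$ for all $v\in H^1$.
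\end{lemma}

\begin{proof}
The form $\mathcal{E}_\gamma$ is non-decreasing in $\gamma$, and $\mathcal{E}_\gamma(v)\ge\|\nabla v\|_{L^2}^2-C\|v\|_{L^2}^2$.
It thus suffices to find one finite $\gamma$ with $\mathcal{E}_\gamma\ge c\|\cdot\|_{L^2}^2$.
If there is none, then for $i=1,2,\dots$ there is $v^i\in H^1$ with $\|v^i\|_{L^2}=1$ and $\mathcal{E}_i(v^i)\le1/i$.

The integrals of $\|\nabla v^i\|^2$ and of $\vartheta_i\|\nabla V\|^2\|v^i\|^2$ are then bounded.
Outside a fixed ball, $\vartheta_i\|\nabla V\|^2\ge c\min\{\|y\|^2,i\}$, with $c$ independent of $i$.
By Rellich's theorem and this tail bound, a subsequence converges in $L^2$, and weakly in $H^1$, to some $v$ with $\|v\|_{L^2}=1$.
For each finite $\gamma$ we get $\mathcal{E}_\gamma(v)\le\liminf_i\mathcal{E}_\gamma(v^i)\le0$.
Monotone convergence gives $\jy v\in L^2$ and $\mathcal{E}_\infty(v)\le0$.

Put $D_a:=\partial_a+\frac12\partial_aV$ and $D_a^*:=-\partial_a+\frac12\partial_aV$, so that $D_bD_a^*-D_a^*D_b=\partial_a\partial_bV$.
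Integration by parts gives
\[
\mathcal{E}_\infty(v)=\Big\|\sum_aD_a^*v_a\Big\|_{L^2}^2+\sum_{a<b}\|D_av_b-D_bv_a\|_{L^2}^2,
\]
first for smooth compactly supported fields and then, by density, for $v$.
Both terms must vanish.
The second shows that $e^{V/2}v=\nabla\phi$ for some $\phi\in H^2_{\rm loc}$.
The first shows that $\nabla\cdot(e^{-V}\nabla\phi)=0$.
Also $\int\|\nabla\phi\|^2e^{-V}\dd y=1$.

Let $\chi_R$ be a smooth compactly supported cut-off with values in $[0,1]$, equal to one on $\{\|y\|\le R\}$, with $\|\nabla\chi_R\|\le C/R$.
Testing the equation against $\chi_R\arctan\phi$ gives
\[
\int\chi_R\frac{\|\nabla\phi\|^2}{1+\phi^2}e^{-V}\dd y\le\frac CR .
\]
Letting $R\to\infty$ gives $\nabla\phi=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:mom}
If $q$ is sufficiently large, then each of $\psi$, $y\cdot\nabla\psi$ and $-\cL\psi$ lies between $c\jy^q-C$ and $C\jy^q$.
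Moreover $\|\nabla\psi\|\le C\jy^{q-1}$.
\end{lemma}

\begin{proof}
Let $a(y):=y\cdot\nabla V(y)$, so that $\psi=\jy^{q-2}a-\nabla\cdot\xi$.
The function $\nabla\cdot\xi$ and its derivatives are $O(\jy^{q-2})$, and the first and second derivatives of $a$ are $O(\jy)$.
This gives the bounds on $\psi$ and $\|\nabla\psi\|$, the estimate $\Delta\psi=O(\jy^{q-1})$, and
\[
\nabla\psi=(q-2)\jy^{q-4}a\,y+\jy^{q-2}\nabla a+O(\jy^{q-2}).
\]
Let $z$ be either $y$ or $\nabla V(y)$.
There are $c_1,C_1>0$, independent of $q$, such that $a\,(z\cdot y)\ge c_1\jy^4$ and $|z\cdot\nabla a|\le C_1\jy^2$ outside a ball.
In that region,
\[
z\cdot\nabla\psi\ge((q-2)c_1-C_1)\jy^q-O(\jy^{q-1}).
\]
The remaining claims follow whenever $q>2+C_1/c_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diss}]
Take $\gamma_0\ge d$ from Lemma \ref{lem:coer}.
For $\gamma\ge\gamma_0$, take $q_0\ge2\gamma+2$ from Lemma \ref{lem:mom}.
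The formal adjoint in $L^2(P)$ of the identity $\nabla\cL=(\cL-\nabla^2V)\nabla$ is $\cL\A=\A(\cL-\nabla^2V)$.
Since $\nabla\log\omega=\frac12\vartheta_\gamma\nabla V$, the product rule turns this into
\[
\cL\A(\omega v)=\A(\omega\,\mathcal{G}v),\qquad
\mathcal{G}v:=\Delta v-(\beta\cdot\nabla)v-\tfrac12(\nabla\cdot\beta)v-U_\gamma v,
\]
where $\beta:=(1-\vartheta_\gamma)\nabla V$.
All derivatives of $\beta$ of order at least one are bounded.

Now let $v=v_\mu$.
In the sense of distributions,
\[
(1-\ell^2\Delta)^\nu v=-\nabla(\omega\mu)+(\nabla\omega-\omega\nabla V)\mu .
\]
As $\mu\in\mathcal{P}_*$, the Fourier transform of $v$ and its gradient are $O((1+\|\zeta\|)^{1-2\nu})$.
Hence $v$ and each $y_av$ belong to $H^{\nu+2}$.
This shows that $\mathcal{G}v\in H^\nu$, and it justifies the integrations by parts below.
By the definition of $v_\mu$,
\[
\int\cL\A(\omega v)\dd\mu=\langle\mathcal{G}v,v\rangle_\ell .
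\]

The operator $\beta\cdot\nabla+\frac12\nabla\cdot\beta$ is antisymmetric on $L^2$, so $\langle\mathcal{G}\partial^\alpha v,\partial^\alpha v\rangle_{L^2}=-\mathcal{E}_\gamma(\partial^\alpha v)$.
The commutator $\partial^\alpha\mathcal{G}-\mathcal{G}\partial^\alpha$ vanishes for $\alpha=0$.
For other $\alpha$ it has order at most $|\alpha|$ and bounded coefficients.
Put $Z:=\sum_{|\alpha|\le\nu}c_\alpha\ell^{2|\alpha|}\|\partial^\alpha v\|_{H^1}^2$.
For $\ell\le1$, and with constants independent of $\ell$,
\[
\langle\mathcal{G}v,v\rangle_\ell\le-c_0Z+C\sum_{j=1}^\nu\ell^{2j}\|v\|_{H^j}^2\le-(c_0-C\ell^2)Z .
\]
The last step uses $\|v\|_{H^j}^2\le C\sum_{|\alpha|\le j-1}\|\partial^\alpha v\|_{H^1}^2$.
Choose $\ell_0\le1$ with $C\ell_0^2\le c_0/2$.
Since $Z\ge\|v\|_\ell^2$, the first term of $f_\mu$ in \eqref{eq:witness} contributes at most $-\frac12c_0\D_0(\mu)^2$.

The second term contributes $\delta\int\psi\dd\mu\int\cL\psi\dd\mu$.
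By Lemma \ref{lem:mom}, the product of these integrals is at most $-cM(\mu)^2$ when $M(\mu)$ exceeds a constant, and is bounded otherwise.
In both cases it is at most $C-cM(\mu)^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:control}}

Let $\pi_t$ be the law at time $t$ of the diffusion with generator $\cL$, started from $\mu$.
The drift is Lipschitz, so each moment of $\pi_t$ is bounded on bounded time intervals.
For a Lipschitz and distantly dissipative drift, $W_1(\pi_t,P)\to0$ \citep{eberle}.
It\^o's formula and \eqref{eq:feat} show that $t\mapsto v_{\pi_t}$ is absolutely continuous, with derivative $\int\cL\Phi_0\dd\pi_t$.
Proposition \ref{prop:diss} with $\delta=0$ then gives $\D_0(\pi_t)\le e^{-ct}\D_0(\mu)$.

Since $\gamma\ge d$, all derivatives of $1/\omega$ are square integrable.
So for any vector field $w$ with bounded derivatives up to order $\nu$, and any $\pi\in\mathcal{P}_*$,
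\begin{equation}\label{eq:test}
\Big|\int\A w\dd\pi\Big|\le\|w/\omega\|_\ell\,\D_0(\pi)\le C\max_{|\alpha|\le\nu}\|\partial^\alpha w\|_\infty\,\D_0(\pi).
\end{equation}
The unit ball of an inverse multi-quadric Hilbert space has uniformly bounded derivatives of each order, which proves the second claim.

For the first, let $\phi$ be $1$-Lipschitz and let $\phi_r$ be its mollification at scale $r\le1$.
Then $\|\phi-\phi_r\|_\infty\le r$, and the derivatives of $\nabla\phi_r$ up to order $\nu$ are bounded by $Cr^{-\nu}$.
By \eqref{eq:test},
\[
\Big|\int\phi\dd(\mu-P)\Big|\le2r+\int_0^\infty\Big|\int\A\nabla\phi_r\dd\pi_t\Big|\dd t\le2r+Cr^{-\nu}\D_0(\mu).
\]
Optimising over $r\in(0,1]$ finishes the proof. \qed

\subsection{Proof of Proposition \ref{prop:first}}

Let $\mathcal{H}$ be the Hilbert space with reproducing kernel $\Theta I_d$, and let $\mathcal{C}:=C(\X;\R^d)$.
For $v\in\mathcal{H}$ and $g\in L^2(Q)$, we have $\langle g,v\rangle_{L^2(Q)}=\langle\Theta g,v\rangle_{\mathcal{H}}$.
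If $\Theta(x,x)\le1$, then also $\|v\|_\infty\le\|v\|_{\mathcal{H}}$.

\begin{lemma}\label{lem:wp}
Let $\Theta$ be any continuous positive semi-definite kernel with $\Theta(x,x)\le1$, and let $T_0\in\mathcal{C}$.
Then \eqref{eq:flow} has a unique solution in $\mathcal{C}$ for all $t\ge0$, and
\begin{equation}\label{eq:energy}
\frac{\mathrm{d}}{\mathrm{d}t}F(T_t)=-\|\dot T_t\|_{\mathcal{H}}^2,\qquad\|T_t-T_0\|_\infty\le\sqrt{tF(T_0)} .
\end{equation}
On bounded time intervals, the solution depends continuously on $(T_0,\Theta)$ in supremum norm.
\end{lemma}

\begin{proof}
As $u$ is $C^2$, the map $g$ is bounded and Lipschitz on bounded subsets of $\mathcal{C}$.
This gives local existence and uniqueness.
The derivative of $F$ at $T$ in direction $v$ is $\langle g[T],v\rangle_{L^2(Q)}$, which gives the identity in \eqref{eq:energy}.
The inequality follows by Cauchy--Schwarz, and it excludes blow-up.
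Continuity follows from this bound and Gr\"onwall's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:first}]
In this proof, constants may also depend on $T_0$, $\Theta$, $\delta$ and $b$, but not on time.
By \eqref{eq:energy} and Lemma \ref{lem:mom}, the quantities $\D_0(\mu_t)$, $\int\psi\dd\mu_t$ and $M(\mu_t)$ are bounded.
Equations \eqref{eq:feat} and \eqref{eq:witness} give $\|\nabla f_t(y)\|\le C\jy^{q-1}$.
Thus $T_t$ is bounded in $L^q(Q)$, and $g_t:=g[T_t]$ is bounded in the dual space $L^{q/(q-1)}(Q)$.
Write
\[
J_t(b):=\int b\cdot\nabla f_t\dd\mu_t=\langle g_t,b\circ T_t\rangle_{L^2(Q)} .
\]

\emph{Step 1: a sufficient condition.}
Let $S_t:=\int_0^t\|\dot T_{t'}\|_{\mathcal{H}}\dd t'$.
For $t\ge t_0$,
\[
S_t\le S_{t_0}+\Big(t\int_{t_0}^\infty\|\dot T_{t'}\|_{\mathcal{H}}^2\dd t'\Big)^{1/2}.
\]
The integral tends to zero as $t_0\to\infty$, so $S_t=o(\sqrt t)$.
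Suppose that for each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that, for every $t$, some $v_t\in\mathcal{H}$ satisfies
\begin{equation}\label{eq:approx}
\|b\circ T_t-v_t\|_{L^q(Q)}\le C\epsilon,\qquad\|v_t\|_{\mathcal{H}}\le C_\epsilon(1+S_t).
\end{equation}
Since $\langle g_t,v_t\rangle_{L^2(Q)}=-\langle\dot T_t,v_t\rangle_{\mathcal{H}}$, we then have $|J_t(b)|\le C\epsilon+C_\epsilon(1+S_t)\dot S_t$.
The average of $|J_t(b)|$ over $[0,N]$ is therefore at most $C\epsilon+C_\epsilon(S_N+S_N^2/2)/N$.
Letting $N\to\infty$ and then $\epsilon\to0$ proves the conclusion for $b$.

\emph{Step 2: the identity field.}
All $\lambda_j$ are positive, so $\mathcal{H}$ contains the polynomials.
Choose a polynomial map $\tilde T_0$ with $\|\tilde T_0-T_0\|_\infty\le\epsilon$, and put $\tilde T_t:=\tilde T_0+T_t-T_0$.
Then $\|\tilde T_t-T_t\|_\infty\le\epsilon$ and $\|\tilde T_t\|_{\mathcal{H}}\le\|\tilde T_0\|_{\mathcal{H}}+S_t$.
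So \eqref{eq:approx} holds for $b=\mathrm{id}$.

\emph{Step 3: bounded fields.}
Let $b$ be smooth, bounded and Lipschitz.
By Assumption \ref{ass:K}, the norm of $\mathcal{H}$ is equivalent to that of the Sobolev space $H^s(\X)$.
H\"older's inequality for the harmonic coefficients gives
\[
\|\tilde T_t\|_{H^1}\le C\|\tilde T_t\|_{L^2}^{1-1/s}\|\tilde T_t\|_{H^s}^{1/s}\le C_\epsilon(1+S_t)^{1/s}.
\]
Hence $w_t:=b\circ\tilde T_t$ satisfies $\|\nabla w_t\|_{L^2}\le C_\epsilon(1+S_t)^{1/s}$ and $\|w_t-b\circ T_t\|_\infty\le C\epsilon$.

For $\epsilon'\in(0,1)$, smooth $w_t$ with the heat semigroup of the sphere:
\[
v_t:=e^{r^2\Delta_\X}w_t,\qquad r:=\epsilon'(1+S_t)^{-1/s}.
\]
Expanding in harmonics, and using $1-e^{-a}\le\sqrt a$, we find
\[
\|v_t-w_t\|_{L^2}\le r\|\nabla w_t\|_{L^2}\le C_\epsilon\epsilon',\qquad
\|v_t\|_{\mathcal{H}}\le Cr^{-s}\|w_t\|_{L^2}\le C(\epsilon')^{-s}(1+S_t).
\]
The heat semigroup is a Markov operator, so $\|v_t-w_t\|_\infty\le2\|b\|_\infty$.
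Interpolating between $L^2$ and $L^\infty$, we can choose $\epsilon'$, independently of $t$, so that $\|v_t-w_t\|_{L^q}\le\epsilon$.
This proves \eqref{eq:approx}.

\emph{Step 4: the tails.}
Now let $b$ be smooth and Lipschitz, so that $\|b\|\le C\jy$.
Let $\chi_R$ be the cut-off from Lemma \ref{lem:coer}, with $R$ so large that $y\cdot\nabla\psi\ge c\jy^q$ for $\|y\|\ge R$.
Since $q\ge\gamma+3$, \eqref{eq:feat} gives
\[
\int(1-\chi_R)\jy\,\|\nabla\A(\omega v_{\mu_t})\|\dd\mu_t\le C\int_{\|y\|\ge R}\jy^{\gamma+2}\dd\mu_t\le\frac CR .
\]
Put $a_t:=\delta\,|\int\psi\dd\mu_t|\int(1-\chi_R)\jy^q\dd\mu_t$.
By \eqref{eq:witness} and Lemma \ref{lem:mom},
\[
|J_t((1-\chi_R)b)|\le Ca_t+C/R,\qquad|J_t((1-\chi_R)\mathrm{id})|\ge ca_t-C/R .
\]
Consequently, with $C$ independent of $R$,
\[
|J_t(b)|\le|J_t(\chi_Rb)|+C|J_t(\mathrm{id})|+C|J_t(\chi_R\,\mathrm{id})|+C/R .
\]
The time averages of the first three terms tend to zero by Steps 1--3.
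Letting $R\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:second}}

Let $e_1,e_2,\dots$ be an orthonormal basis of spherical harmonics, with eigenvalues $\lambda_{(i)}$.
Then $T_0=\sum_i\lambda_{(i)}^{1/2}\theta_ie_i$, where the $\theta_i$ are independent standard Gaussians in $\R^d$.
For a continuous Gaussian field on a compact set, this series converges uniformly almost surely \citep[Theorem 3.1.2]{adler}.
By Mercer's theorem, $\Theta_J:=\sum_{i\le J}\lambda_{(i)}e_i\otimes e_i$ converges uniformly to $\Theta$, and $\Theta_J(x,x)\le1$.

For $\theta\in\R^{dJ}$, put $T=\sum_{i\le J}\lambda_{(i)}^{1/2}\theta_ie_i$, $\mu=T_\#Q$ and $F_J(\theta):=F(T)$.
On maps of this form, the flow \eqref{eq:flow} with kernel $\Theta_J$ is $\dot\theta=-\nabla F_J(\theta)$.
The function $F_J$ is $C^2$, and differentiation gives
\begin{align*}
\Lambda_J(\theta):=\Delta F_J-\theta\cdot\nabla F_J
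={}&\int\Theta_J(x,x)\Delta f_\mu(T(x))\dd Q(x)-\int y\cdot\nabla f_\mu\dd\mu\\
&+\iint\Theta_J(x,x')(\nabla_y\cdot\nabla_{y'}u)(T(x),T(x'))\dd Q(x)\dd Q(x').
\end{align*}
The map $\theta(0)\mapsto\theta(N)$ is injective and $C^1$.
By Liouville's formula, its Jacobian determinant is $\exp(-\int_0^N\Delta F_J\dd t)$.
The standard Gaussian density $\varphi$ on $\R^{dJ}$ satisfies
\[
\varphi(\theta(N))=\varphi(\theta(0))\exp\Big(\int_0^N\theta\cdot\nabla F_J\dd t\Big).
\]
A change of variables therefore gives
\[
\E\exp\Big(-\int_0^N\Lambda_J(\theta(t))\dd t\Big)=\int\varphi(\theta(N))\det\frac{\partial\theta(N)}{\partial\theta(0)}\dd\theta(0)\le1 .
\]
By Lemma \ref{lem:wp}, the truncated flows converge to $T_t$ uniformly on $[0,N]\times\X$, almost surely.
Since $u$ is $C^2$ and $\Theta(x,x)=1$, it follows that $\Lambda_J(\theta(t))\to\Lambda(T_t)$ uniformly on $[0,N]$.
Fatou's lemma finishes the proof. \qed

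\subsection{Proof of Theorem \ref{thm:flow}}

Let $T\in\mathcal{C}$, $\mu=T_\#Q$ and $M=M(\mu)$.
We first bound $I(T)$.
For the part of $u$ that comes from $\Phi_0$, apply the operator bound $\Theta\le\lambda_*$ to each coordinate of $\partial_a\Phi_0\circ T$ in an orthonormal basis of $H^\nu$.
For the rank-one part, use $|\Theta(x,x')|\le1$.
This gives
\[
I(T)\le\lambda_*\sum_{a=1}^d\int\|\partial_a\Phi_0\|_\ell^2\dd\mu+\delta\Big(\int\|\nabla\psi\|\dd\mu\Big)^2\le C\lambda_*M+C\delta M^{2-2/q},
\]
by \eqref{eq:feat}, the inequality $q\ge2\gamma+2$, Lemma \ref{lem:mom} and Jensen's inequality.

Put $b(y):=\nabla V(y)-y$, so that $\Delta f-y\cdot\nabla f=\cL f+b\cdot\nabla f$.
By Proposition \ref{prop:diss},
\[
\Lambda(T)\le-c\D_0(\mu)^2-c\delta M^2+C\delta+C\lambda_*M+C\delta M^{2-2/q}+\int b\cdot\nabla f_\mu\dd\mu .
\]
Young's inequality absorbs the two positive terms containing $M$ into half of $c\delta M^2$, at a cost of $C(\delta+\lambda_*^2/\delta)$.
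As $\D_\delta^2\le\D_0^2+C\delta M^2$, we obtain
\begin{equation}\label{eq:key}
\Lambda(T)\le-c\D_\delta(\mu)^2+C\Big(\delta+\frac{\lambda_*^2}\delta\Big)+\int b\cdot\nabla f_\mu\dd\mu .
\end{equation}
These constants do not depend on $p$, $\Theta$ or $\delta$.

By Proposition \ref{prop:second} and Markov's inequality, the event $\int_0^N\Lambda(T_t)\dd t\le-2\log N$ has probability at most $N^{-2}$.
Almost surely it occurs for only finitely many integers $N$.
By \eqref{eq:energy}, $\D_\delta(\mu_t)$ decreases to a limit $D$.
Averaging \eqref{eq:key} over $[0,N]$ gives, for all large integers $N$,
\[
cD^2\le C\Big(\delta+\frac{\lambda_*^2}\delta\Big)+\frac{2\log N}N+\frac1N\int_0^N\Big|\int b\cdot\nabla f_t\dd\mu_t\Big|\dd t .
\]
The field $b$ is smooth and Lipschitz, so the last term tends to zero by Proposition \ref{prop:first}. \qed

\subsection{Proof of Proposition \ref{prop:relu}}

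We have $h(0)=0$, $h(1)=1$ and $h'(\rho)=(\pi/2+\arcsin\rho)/(\pi-1)$.
Thus $h$ is Lipschitz, its Taylor coefficients are non-negative and sum to one, and infinitely many of them are positive.
The same holds for $h_L(\rho)=\sum_{j\ge1}b_j\rho^j$.
So $\Theta$ is positive semi-definite, rotation invariant and Lipschitz, with unit diagonal.
Write
\[
z:=x\cdot x'/p\in[-1,1],\qquad\rho:=\bar x\cdot\bar x'=\frac{pz+1}{p+1},\qquad H(z):=h_L(\rho).
\]

\emph{Decay of the eigenvalues.}
Every Taylor coefficient of $H$ at zero is positive.
The kernel $z^j$ is positive semi-definite and has a positive eigenvalue on harmonics of degree $j$.
Hence $\lambda_j>0$ for all $j$.

We use \citet[Theorem 1]{bietti} in the following form.
Suppose that $H$ is smooth on $(-1,1)$, and that as $r\downarrow0$, $H(\pm(1-r))$ equals a polynomial plus $c_\pm r^a+o(r^a)$, where $a>0$ is not an integer.
Suppose also that these expansions can be differentiated term by term, and contain finitely many exponents between $a$ and $a+1$.
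If $|c_+|\ne|c_-|$, then along each parity $\lambda_j$ is asymptotic to a non-zero multiple of $j^{-p-2a+1}$.

Our $H$ is analytic on $[-1,1)$, because $\rho>-1$ and $h$ maps $(-1,1)$ into itself.
So $c_-=0$.
Near the other endpoint, $h(1-r)$ is a convergent power series in $\sqrt r$ of the form $1-\alpha_1r+\beta_1r^{3/2}+O(r^2)$, with $\alpha_1,\beta_1>0$.
Suppose that $h_L(1-r)$ has this form, with coefficients $\alpha_L,\beta_L>0$.
Then $(1-h_L(1-r))^{1/2}$ is analytic in $\sqrt r$.
It follows that $h_{L+1}(1-r)$ has the same form, with
\[
\alpha_{L+1}=\alpha_1\alpha_L,\qquad\beta_{L+1}=\alpha_1\beta_L+\beta_1\alpha_L^{3/2}>0 .
\]
The cited theorem therefore applies with $a=3/2$ and $c_+>0$.
This gives Assumption \ref{ass:K} with $2s=p+2$.

\emph{The largest eigenvalue.}
Since $h'(0)=\pi/(2\pi-2)<3/4$, we have $h(r)\le(3r+r^2)/4$ on $[0,1]$.
For $r\in[0,1)$, therefore,
\[
\frac{h(r)}{1-h(r)}\le\frac{r(3+r)}{(1-r)(4+r)}\le\frac45\cdot\frac r{1-r}.
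\]
Iterating gives $h_L(r)\le a_Lr/(1-r)$, where $a_L:=(4/5)^L$.
In particular $b_1\le a_L$.

Let $E(\rho):=h_L(\rho)-b_1\rho$.
For $|\rho|\le1/2$, we have $|E(\rho)|\le4\rho^2h_L(1/2)\le4a_L\rho^2$.
For $1/2<|\rho|<1$, we have $|E(\rho)|\le h_L(|\rho|)\le3a_L\rho^2/(1-\rho^2)$.
Since $1-\rho^2\ge(p/(p+1))^2(1-z^2)$, in both cases
\[
|E(\rho)|\le4a_L\frac{(z+1/p)^2}{1-z^2}.
\]
For fixed $x$ and $x'\sim Q$, the variable $z$ is symmetric and $z^2\sim\mathrm{Beta}(\frac12,\frac{p-1}2)$.
Hence, for $p\ge4$,
\[
\int\frac{(z+1/p)^2}{1-z^2}\dd Q(x')=\frac{1+(p-2)/p^2}{p-3}\le\frac9{2p}.
\]
By Schur's test, the kernel $E(\rho)$ has operator norm at most $18a_L/p$.
The kernel $\rho$ has eigenvalue $1/(p+1)$ on constant and linear functions, and zero on their orthogonal complement.
Adding the two bounds gives $\lambda_*\le19a_L/p$. \qed

\subsection{Proof of Theorem \ref{thm:sgd}}

Let $\Theta$ be the kernel of Proposition \ref{prop:relu}, and let $T_t$ be the flow of Theorem \ref{thm:flow}.
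Write $T^{(k)}$ for the network after $k$ steps.
The following lemma is a lazy-training approximation of a standard kind \citep{daniely,chizat19}.

\begin{lemma}\label{lem:lazy}
Fix $t>0$.
Along any sequence with $\max\{1/m,\eta,\tau\}\to0$, the map $T^{(\lfloor t/\eta\rfloor)}$ converges in distribution in $\mathcal{C}$ to $T_t$.
\end{lemma}

\begin{proof}
Here constants may also depend on $p$, $L$, $t$ and the radius $R$ chosen below, but not on $(m,\eta,\tau)$.

\emph{Deterministic bounds.}
Let $\mathcal{B}_a$ be the set of parameters for which $A,B_1,\dots,B_L$ all have operator norm at most $a\sqrt m$.
By the standard bound for Gaussian matrices, the initial parameter lies in $\mathcal{B}_3$ with probability tending to one.
As $\sigma$ is Lipschitz, induction over the layers gives the following on $\mathcal{B}_4$, uniformly in $x$:
\begin{enumerate}
\item[(i)] $m^{-1/2}z^L(x)$ is bounded by $C$ and is $C$-Lipschitz in $x$;
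\item[(ii)] $z^L(x)$ and $T^\theta(x)$ are $C$-Lipschitz in $\theta$, for the Frobenius norm;
\item[(iii)] the back-propagated derivative of $T^\theta(x)$ with respect to $\theta$ has norm at most $C$.
\end{enumerate}

\emph{Initialisation.}
Let $\Theta_m^j(x,x'):=z^j(x)\cdot z^j(x')/m$ at initialisation, with $\Theta_m^0(x,x'):=\bar x\cdot\bar x'$.
Given the earlier layers, the $m$ pre-activations of layer $j$ are independent centred Gaussian fields with covariance $\Theta_m^{j-1}$.
Conditional Chebyshev inequalities and induction on $j$ give $\Theta_m^j(x,x')\to h_j(\bar x\cdot\bar x')$ in probability, for each $(x,x')$.
By (i), it follows that $\|\Theta_m^L-\Theta\|_\infty\to0$ in probability.

Given the hidden layers, $T^{(0)}$ is a centred Gaussian field with covariance $\Theta_m^LI_d$.
Its finite-dimensional distributions thus converge to those of $T_0$.
The bound (i) involves only the hidden layers, and where it holds the increments of $T^{(0)}$ have conditional variance at most $C\|x-x'\|^2$.
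Kolmogorov's criterion gives tightness, so $T^{(0)}$ converges in distribution to $T_0$ in $\mathcal{C}$.

\emph{Training.}
Let $T^*$ solve \eqref{eq:flow} from $T^{(0)}$.
Fix $R_0>0$, and work on the event that the initial parameter lies in $\mathcal{B}_3$ and $\|T^{(0)}\|_\infty\le R_0$.
By \eqref{eq:energy}, there is a deterministic $R$ with $\|T^*\|_\infty\le R-1$ throughout $[0,t]$.
Let $K$ be the smaller of $\lfloor t/\eta\rfloor$ and the first $k$ with $\|T^{(k)}\|_\infty>R$.

At a step $k<K$ with batch $x_1,\dots,x_n$, the vectors
\[
G_i:=\frac1{n-1}\sum_{j\ne i}\nabla_yu(T^{(k)}(x_i),T^{(k)}(x_j))
\]
are bounded by $C$, and $\nabla_\theta\hat F=n^{-1}\sum_i(\partial_\theta T^\theta(x_i))^\top G_i$.
By (iii), a step from a point of $\mathcal{B}_4$ moves $A$ by at most $C\eta$, and each $B_j$ by at most $C\tau\eta$.
By induction, for large $m$ the parameter stays within distance $C$ of its initial value, and so in $\mathcal{B}_4$, up to step $K$.

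By (i) and (ii), the kernel $z^L(x)\cdot z^L(x')/m$ changes by $O(m^{-1/2})$ over these steps.
By (ii), each update of the hidden layers changes the network by $O(\tau\eta)$.
Writing out the update of $A$, we obtain, in supremum norm,
\[
T^{(k+1)}=T^{(k)}-\frac\eta n\sum_i\Theta(\cdot,x_i)G_i+O(\eta\epsilon_m),\qquad
\epsilon_m:=\tau+m^{-1/2}+\|\Theta_m^L-\Theta\|_\infty .
\]
Given the past, $n^{-1}\sum_i\Theta(\cdot,x_i)G_i$ has mean $\Theta g[T^{(k)}]$, and its norm in $\mathcal{H}$ is at most $C$.
The centred terms, multiplied by $\eta$ and summed, form an $\mathcal{H}$-valued martingale $Y_k$, which we stop at $K$.
Doob's inequality gives $\E\max_{k\le K}\|Y_k\|_{\mathcal{H}}^2\le C\eta$.

The flow satisfies $T^*_{(k+1)\eta}=T^*_{k\eta}-\eta\Theta g[T^*_{k\eta}]+O(\eta^2)$, and $g$ is Lipschitz on the ball of radius $R$ in $\mathcal{C}$.
The discrete Gr\"onwall inequality yields
\[
\max_{k\le K}\|T^{(k)}-T^*_{k\eta}\|_\infty\le C\Big(\eta+\epsilon_m+\max_{k\le K}\|Y_k\|_{\mathcal{H}}\Big).
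\]
The right side tends to zero in probability.
When it is less than one, $\|T^{(K)}\|_\infty\le R$, which forces $K=\lfloor t/\eta\rfloor$.
Since $T^{(0)}$ is tight and $R_0$ is arbitrary, $\|T^{(\lfloor t/\eta\rfloor)}-T_t^*\|_\infty\to0$ in probability.
Finally, $T_t^*$ converges in distribution to $T_t$, by Lemma \ref{lem:wp} and the continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Proposition \ref{prop:relu} gives $\lambda_*\le19\delta$.
By Theorem \ref{thm:flow}, there is $C_1$, depending only on $V$ and $(\nu,\gamma,\ell,q)$, such that $\lim_t\D_\delta(\mu_t)^2\le C_1\delta$ almost surely.
Hence $\mathbb{P}(\D_\delta(\mu_t)^2\ge2C_1\delta)<\epsilon$ for all sufficiently large $t$.

Fix such a $t$.
Since $F$ is continuous on $\mathcal{C}$, Lemma \ref{lem:lazy} and the portmanteau theorem give
\[
\limsup\,\mathbb{P}\Big(\D_\delta\big(T^{(\lfloor t/\eta\rfloor)}_\#Q\big)^2\ge2C_1\delta\Big)<\epsilon
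\]
along every sequence with $\max\{1/m,\eta,\tau\}\to0$.
This proves the existence of $\epsilon_0$, together with the bound on $\D_\delta$.
The bound on $W_1$ follows from Proposition \ref{prop:control}, because $\D_0\le\D_\delta$ and $\delta\le1$.
\end{proof}

\end{document}
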